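# Message Interception One Hop at a Time: An Elementary Proof of Gray-box Certificates for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-interception smoothing (Scholten et al., 2022) certifies Graph Neural Networks (GNNs) against adversaries that control entire nodes. The certificate multiplies probabilities over paths and over adversarial nodes, although their messages share edges. So far, this step has been justified by general correlation inequalities. We give a short, self-contained proof of the full certificate that does without them. For a single source, we set aside the edges of one path. For many sources, we advance all messages by one hop, which uses disjoint edges, and repeat. Each step needs only an inclusion between events and the independence of distinct edges. The proof covers directed and undirected graphs, any number of layers and any budget, with the original constants.

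## 1 Introduction

A perturbed node can affect a message-passing GNN only by sending information along edges. Scholten et al. (2022) turn this observation into a robustness certificate. They delete edges and mask nodes at random, and show that label probabilities change by at most the probability $\Delta$ that an adversarial message still arrives. They then bound $\Delta$ using one product over paths and one product over source nodes.

The two products are the hard part, since overlapping paths are dependent. The original derivation goes through positively associated random variables (Esary et al., 1967). The most direct standard alternative is the inequality of Harris (1960). Both routes move the difficulty into a theorem about arbitrary monotone functions.

Does the certificate need such a theorem? We show that it does not, for a simple reason: *distinct sources take their first hop along distinct edges*. After one hop we therefore face independent sets of new sources, and the same problem with one layer fewer. When several messages meet at a node, we keep just one of them, since it can go wherever the others could.

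We contribute:

- A complete proof of the certificate (Theorems 1–3 and Corollaries 1–2, numbered as in Scholten et al., 2022) that relies on no external result.
- A shortcut for the certificate computed in practice, where a single inclusion of events takes the place of Harris' inequality.

## 2 Preliminaries and Background

**Threat model.** Let $G$ be a finite graph with a feature vector at each node, and fix a target node $v$. The ball $B_\rho(G)$ contains the graphs obtained from $G$ by changing the features of at most $\rho$ nodes arbitrarily. These nodes may include $v$. The edges stay fixed.

**Graph neural networks.** A $k$-layer GNN $f$ starts from the features $\mathbf h_u^{(0)}$. Layer $\ell$ computes $\mathbf h_u^{(\ell)}$ from the previous representations of $u$ and of the nodes with an edge to $u$. It may also depend on the edge set, for example through degree normalization. The predicted class $f_v(G)$ is a function of $\mathbf h_v^{(k)}$.

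**Randomized smoothing.** The random graph $\phi(G)$ is generated by independent coins, one per edge and one per node. Each edge is deleted with probability $p_d$. Each node is *ablated* with probability $p_a$, meaning that a fixed token replaces its features. An undirected edge may have one coin or be treated as two directed edges; our proofs cover both conventions. The label probabilities and the smoothed classifier are

$$p_{v,y}(G)\triangleq p\big(f_v(\phi(G))=y\big),\qquad g_v(G)\triangleq\arg\max_y\,p_{v,y}(G).$$

## 3 Message Interception as a Shortest-Path Event

Paths are simple and follow edge directions. A path $q$ with $|q|$ edges *survives* if none of its edges is deleted, which has probability $(1-p_d)^{|q|}$. Let $P^k_{wv}$ be the set of paths in $G$ from $w$ to $v$ with at most $k$ edges. In particular, $P^k_{vv}$ consists of the path of length zero, which always survives.

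For a subgraph $H$ containing $v$ and a set $S$ of its nodes, define

$$\operatorname{dist}_H(S)\triangleq\text{length of a shortest surviving path in }H\text{ from }S\text{ to }v,$$

with value $\infty$ if there is none. Given a set $\mathbb B$ of perturbed nodes, let $\mathbb B^\circ$ denote its non-ablated members. An adversarial message reaches $v$ precisely in the event

$$E(\mathbb B)\triangleq\{\operatorname{dist}_G(\mathbb B^\circ)\le k\}.$$

The bounding constants of Scholten et al. (2022) are then

$$\Delta\triangleq\max_{|\mathbb B|\le\rho}p\big(E(\mathbb B)\big),\qquad \Delta_w\triangleq p\big(E(\{w\})\big).$$

Nodes outside the receptive field of $v$ have $P^k_{wv}=\emptyset$ and $\Delta_w=0$.

## 4 Gray-box Certificates from Shared Randomness

We first relate label probabilities to $\Delta$. This step is the argument of Levine and Feizi (2020), phrased as a coupling.

**Theorem 1.** *Every $G'\in B_\rho(G)$ and every class $y$ satisfy $|p_{v,y}(G)-p_{v,y}(G')|\le\Delta$.*

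*Proof sketch* (Proof in Appendix A). Smooth both graphs with the same coins. If the predictions differ, tracing the difference back through the layers yields a surviving path from a non-ablated perturbed node. $\square$

A margin of more than $2\Delta$ therefore cannot be closed (Proof in Appendix A):

**Corollary 1 (Multi-class certificate).** *Let $y^*=g_v(G)$. Then $g_v$ is constant on $B_\rho(G)$ whenever*

$$p_{v,y^*}(G)-\Delta>\max_{y\ne y^*}p_{v,y}(G)+\Delta .$$

## 5 Practical Certificates without Positive Association

It remains to bound $\Delta$. There are two kinds of dependence to handle: (1) between the paths of one source, and (2) between different sources. All proofs for this section are in Appendix B.

**Single source: setting one path aside.** If a path survives, the other paths can only be cut at edges outside of it. Those edges are independent of the path. This observation is enough to prove the classical path bound of Esary and Proschan (1963):

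**Lemma 1.** *For every finite set $Q$ of paths,*

$$p(\text{no path in }Q\text{ survives})\ \ge\ \prod_{q\in Q}\big(1-(1-p_d)^{|q|}\big).$$

Accounting for the ablation of the source gives:

**Theorem 2 (Single-source bound).** *For every node $w$,*

$$\Delta_w\ \le\ \overline\Delta_w\triangleq(1-p_a)\Big[1-\prod_{q\in P^k_{wv}}\big(1-(1-p_d)^{|q|}\big)\Big],$$

*with equality if $w=v$ or $k\le2$.*

**Multiple sources: advancing one hop.** Ablation turns the perturbed nodes into independent random sets of sources. One hop of message passing does the same to disjoint sets of nodes. We therefore state our main lemma for random sets, so that it can serve as its own induction hypothesis:

**Lemma 2 (One-hop lemma).** *Let $H$ be a subgraph containing $v$. Let $S_1,\dots,S_m$ be random sets of its nodes, such that these sets and the edge coins of $H$ are mutually independent. Then for every integer $k\ge0$,*

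$$p\big(\operatorname{dist}_H(S_1\cup\dots\cup S_m)>k\big)\ \ge\ \prod_{i=1}^m p\big(\operatorname{dist}_H(S_i)>k\big).$$

*Proof sketch.* Fix the sets and make them disjoint. Remove them from the graph, and replace each by the remaining nodes it reaches in one hop. The new sets are independent, so the case $k-1$ applies. $\square$

Taking one set per perturbed node gives:

**Theorem 3 (Multi-source bound).** *Let $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ be the values $\Delta_w$ in decreasing order, padded with zeros. Define $\overline\Delta_{(i)}$ from the values $\overline\Delta_w$ in the same way. Then*

$$\Delta\ \le\ 1-\prod_{i=1}^{\rho}\big(1-\Delta_{(i)}\big)\ \le\ 1-\prod_{i=1}^{\rho}\big(1-\overline\Delta_{(i)}\big).$$

The first bound uses the exact single-source probabilities, as in the original theorem. The second is the one evaluated in practice.

**Certificates from estimates.** Label probabilities are usually estimated by sampling. Any valid confidence bounds can be combined with any upper bound $\overline\Delta\ge\Delta$, such as those of Theorem 3:

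**Corollary 2.** *Suppose that $\underline p\le p_{v,y^*}(G)$ and $\overline p\ge\max_{y\ne y^*}p_{v,y}(G)$ hold simultaneously with probability at least $1-\alpha$. Then, with probability at least $1-\alpha$, the condition $\underline p-\overline\Delta>\overline p+\overline\Delta$ implies that $g_v$ is constant on $B_\rho(G)$.*

## 6 Discussion

**A shortcut for the computed certificate.** The outer bound of Theorem 3 needs only Lemma 1. Let $\pi_w$ be the product in Theorem 2. Condition on $\mathbb B^\circ$, apply Lemma 1 to $\bigcup_{w\in\mathbb B^\circ}P^k_{wv}$, and average over the independent ablations:

$$1-p\big(E(\mathbb B)\big)\ \ge\ \mathbb E\prod_{w\in\mathbb B^\circ}\pi_w\ =\ \prod_{w\in\mathbb B}\big(p_a+(1-p_a)\pi_w\big)\ =\ \prod_{w\in\mathbb B}\big(1-\overline\Delta_w\big).$$

For $k\le2$ this is already all of Theorem 3. Lemma 2 is needed only to retain the exact $\Delta_w$ in deeper networks.

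**Comparison with the original proof.** Scholten et al. (2022, Appendix E) argue informally that any two path events are positively correlated. They then invoke three results of Esary et al. (1967) to pass from covariances to association, and from there to products. The conclusion is correct, but pairwise covariances alone do not imply it. For example, let $X_1,X_2$ be independent fair bits and $X_3=\mathbf 1[X_1=X_2]$. The three bits are pairwise independent, yet they all vanish with probability $0<1/8$. Our proof uses none of these steps.

**Comparison with Harris' inequality.** The shortest established repair we know is to use Harris' inequality. Citing it is brief, but only because it contains both product bounds as special cases. Written out, this route generalizes from events to monotone functions, proves a covariance inequality for one coin, and inducts over all coins. It then inducts again over the paths or sources.

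For paths, we keep only this last induction and replace everything before it with one inclusion of events. For sources, we use a single induction over the layers that treats all sources at once. Neither argument involves a covariance, an auxiliary copy of the graph, or a numerical estimate.

**Beyond independent edges.** The one-hop argument also works where Harris' inequality is false. In a directed graph, let each node keep a random subset of its outgoing edges, drawn from any distribution, independently of other nodes and of the ablations. In the proof of Lemma 2, the set $T_i$ depends only on choices made in $S_i$, and the remaining graph only on choices made outside $S$. Hence the first bound of Theorem 3 still holds. Yet a node that keeps exactly one of two edges, chosen uniformly, makes them negatively correlated.

**Limitations.** We simplify the proof and leave the certified radii unchanged, so we report no experiments. Lemma 2 requires a common target node and does not prove Harris' inequality in general. The extension to dependent edges does not cover Theorem 2.

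## 7 Related Work

**Certificates for GNNs.** The smoothing scheme and the certificate are due to Scholten et al. (2022), who build on randomized ablation (Levine and Feizi, 2020). Lai et al. (2024) adapt the approach to node injection, again with a product over paths.

**Product bounds.** The inequalities in Lemmas 1 and 2 are not new, as both follow from Harris (1960). Such bounds can also be obtained by splitting shared edges into independent copies one at a time, in the manner of McDiarmid (1981). That method passes through a sequence of intermediate distributions. The device behind Lemma 1, fixing the coins of one set, is folklore. It appears, for instance, in the proof of Janson's inequality by Boppana and Spencer (1989), and Schillewaert and Verstraete (2026, Lemma 11.6) derive a product bound in a similar way.

**Spreading from several sources.** The work closest to Lemma 2 is that of Holroyd and Martin (2014, Theorem 4). They compare directed first-passage percolation from many sources with independent copies of the process, which implies our lemma for directed graphs. Their coupling takes the outgoing edges of each node from the copy that reaches it first. Making the source sets disjoint is a one-hop version of this idea. Their result is more general, and its proof constructs a coupled process, verifies its law by adaptive exploration, and handles ties by a limit. Our induction needs none of these steps.

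Removing a set of nodes and restarting from its neighbors is also a known step (van den Berg and Kahn, 2001; Narayanan, 2018; Sadeh et al., 2020). The first two works close their inductions with the four functions theorem. In our setting the new source sets are independent, so the induction closes directly.

## 8 Conclusion

We give an elementary proof of the message-interception certificate at full strength. Shared coins reduce robustness to the survival of short paths. Setting one path aside gives the product over paths, and advancing one hop gives the product over sources. Since the last argument tolerates dependence among the outgoing edges of a node, it may help in certifying other smoothing distributions.

## References

J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Annals of Probability*, 29:123–126, 2001.

R. Boppana and J. Spencer. A useful elementary correlation inequality. *Journal of Combinatorial Theory, Series A*, 50:305–307, 1989.

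J. D. Esary and F. Proschan. Coherent structures of non-identical components. *Technometrics*, 5:191–209, 1963.

J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474, 1967.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

A. E. Holroyd and J. Martin. Stochastic domination and comb percolation. *Electronic Journal of Probability*, 19, 2014. arXiv:1201.6373.

Y. Lai, B. Pan, K. Chen, Y. Yuan, and K. Zhou. Collective certified robustness against graph injection attacks. In *ICML*, 2024. arXiv:2403.01423.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. In *AAAI*, 2020.

C. McDiarmid. General percolation and random graphs. *Advances in Applied Probability*, 13:40–60, 1981.

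B. Narayanan. Connections in randomly oriented graphs. *Combinatorics, Probability and Computing*, 27, 2018. arXiv:1609.01003.

G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020. arXiv:1907.13301.

J. Schillewaert and J. Verstraete. Maximal independent sets in set systems. arXiv:2611.20167, 2026.

Y. Scholten, J. Schuchardt, S. Geisler, A. Bojchevski, and S. Günnemann. Randomized message-interception smoothing: Gray-box certificates for graph neural networks. In *NeurIPS*, 2022. arXiv:2301.02039.

## A Proofs of Section 4

**Proof of Theorem 1.** Let $\mathbb B$ be the set of at most $\rho$ nodes whose features differ in $G$ and $G'$. Generate $\phi(G)$ and $\phi(G')$ from the same coins. The two graphs then have the same edges, and their features differ only on $\mathbb B^\circ$.

If $\mathbf h_u^{(\ell)}$ differs between the two graphs, then $\mathbf h^{(\ell-1)}$ differs at $u$ or at a node with a surviving edge to $u$. A difference in $\mathbf h_v^{(k)}$ thus traces back to $\mathbb B^\circ$ along at most $k$ surviving edges, which implies $E(\mathbb B)$. Hence

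$$\big|\mathbf 1[f_v(\phi(G))=y]-\mathbf 1[f_v(\phi(G'))=y]\big|\le\mathbf 1[E(\mathbb B)].$$

Taking expectations gives $|p_{v,y}(G)-p_{v,y}(G')|\le p(E(\mathbb B))\le\Delta$. $\square$

**Proof of Corollary 1.** For $G'\in B_\rho(G)$ and $y\ne y^*$, Theorem 1 gives

$$p_{v,y^*}(G')\ge p_{v,y^*}(G)-\Delta>p_{v,y}(G)+\Delta\ge p_{v,y}(G').\qquad\square$$

## B Proofs of Section 5

**Proof of Lemma 1.** We add paths one at a time, starting from the empty set, where both sides equal $1$. Let $q$ be the next path, and consider three events:

- $Y$: the path $q$ survives.
- $N$: every earlier path has a deleted edge.
- $N'$: every earlier path has a deleted edge outside $q$.

Then

$$p(N\cap Y)\overset{(1)}{=}p(N'\cap Y)\overset{(2)}{=}p(N')\,p(Y)\overset{(3)}{\le}p(N)\,p(Y).$$

Here (1) holds because no edge of $q$ is deleted on $Y$, (2) because $N'$ and $Y$ depend on disjoint edges, and (3) because $N'\subseteq N$. Thus $p(N\setminus Y)\ge p(N)\big(1-(1-p_d)^{|q|}\big)$, which supplies the next factor. $\square$

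**Proof of Theorem 2.** Since ablation is independent of edge deletion,

$$\Delta_w=(1-p_a)\,p(\text{some path in }P^k_{wv}\text{ survives}).$$

Now apply Lemma 1. If $w=v$ or $k\le2$, distinct paths in $P^k_{wv}$ share no edge. They then survive independently, and equality holds. $\square$

**Proof of Lemma 2.** We induct on $k$, for all $H$ simultaneously. Write $S=\bigcup_iS_i$.

At each $k$ it suffices to treat *fixed* sets. Indeed, we can condition on $S_1,\dots,S_m$ and then average, and the expectation of the product factorizes by independence. We may also assume that the sets are *disjoint*. Keeping each node in just one of its sets preserves the left-hand side and can only increase the right-hand side.

If $v\in S$, both sides are $0$. If $v\notin S$ and $k=0$, both sides are $1$. Otherwise, let $H'$ be $H$ with the nodes of $S$ removed, and let $T_i$ be the set of nodes of $H'$ with a surviving edge of $H$ from $S_i$. Then

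$$
\begin{aligned}
p\big(\operatorname{dist}_H(S)>k\big)
&\overset{(1)}{\ge}p\big(\operatorname{dist}_{H'}(T_1\cup\dots\cup T_m)>k-1\big)\\
&\overset{(2)}{\ge}\prod_i p\big(\operatorname{dist}_{H'}(T_i)>k-1\big)
\ \overset{(3)}{\ge}\ \prod_i p\big(\operatorname{dist}_H(S_i)>k\big),
\end{aligned}
$$

for the following reasons:

1. A shortest surviving path from $S$ to $v$ never returns to $S$. Removing its first edge leaves a surviving path in $H'$ from some $T_i$.
2. The edges from $S_i$ to $H'$, for $i=1,\dots,m$, and the edges of $H'$ form $m+1$ disjoint sets. So $T_1,\dots,T_m$ and the coins of $H'$ are mutually independent, and the induction hypothesis applies.
3. Any surviving path in $H'$ from $T_i$ extends by one edge to a surviving path in $H$ from $S_i$. $\square$

**Proof of Theorem 3.** Let $|\mathbb B|\le\rho$. For $w\in\mathbb B$, put $S_w=\emptyset$ if $w$ is ablated and $S_w=\{w\}$ otherwise. These sets and the edge coins are mutually independent, and $\bigcup_wS_w=\mathbb B^\circ$. Lemma 2 with $H=G$ gives the first step in

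$$1-p\big(E(\mathbb B)\big)\ \ge\ \prod_{w\in\mathbb B}(1-\Delta_w)\ \ge\ \prod_{i=1}^{\rho}\big(1-\Delta_{(i)}\big).$$

The second step holds because all factors lie in $[0,1]$ and the last product takes the $\rho$ smallest. Choosing $\mathbb B$ to attain $\Delta$ proves the first bound. The second bound follows from Theorem 2, since $\Delta_w\le\overline\Delta_w$ for all $w$ implies $\Delta_{(i)}\le\overline\Delta_{(i)}$ for all $i$. $\square$

**Proof of Corollary 2.** Suppose that both confidence bounds and the stated condition hold. For all $G'\in B_\rho(G)$ and $y\ne y^*$, Theorem 1 gives

$$p_{v,y^*}(G')\ge\underline p-\overline\Delta>\overline p+\overline\Delta\ge p_{v,y}(G').$$

Thus $g_v$ equals $y^*$ on all of $B_\rho(G)$. The confidence bounds fail with probability at most $\alpha$, which proves the claim. $\square$
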